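\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1]{\par\smallskip\noindent\textit{#1:}}{\hfill$\square$\par\smallskip}

\newcommand{\Vars}{\mathit{Vars}}
\newcommand{\Dis}{\mathit{Dis}}
\newcommand{\Xr}{X_{\mathit{red}}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\DDS}{\textit{DDS\_impl}}
\newcommand{\sq}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near-Optimal Lower Bounds for Removal of Quantifiers by Repair of Boundary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how hard it is to prove that the existentially quantified variables of a
CNF formula are redundant. The method of Goldberg and Manolios does this by
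showing that boundary points can be repaired one variable at a time. We study a
much more liberal model, repair derivations, in which
\begin{itemize}
\item any CNF formula may serve as a line and be reused, and implications are
checked for free;
\item a step may offer many alternative repairs for an assignment to the
quantified variables, their number being its fan-in.
\end{itemize}
With $n$ quantified variables, fan-in $2^n$ always gives a two-line derivation.
For all constants $\eps>0$ and $c$, we construct polynomial-size formulas on
which every derivation of size at most $2^{n^c}$ with at most $n^c$ auxiliary
variables needs fan-in above $2^{(1-\eps)n}$. It follows that the calculus of
D-sequents for variables, with branching on quantified variables and unlimited
reuse, must add exponentially many clauses to a formula that needs none. A
weaker exponential bound holds for lines of any constant depth.
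\end{abstract}

\section{Introduction}
The Quantifier Elimination Problem (QEP) asks for a CNF formula $F^*(Y)$
equivalent to $\exists X.F(X,Y)$, where $F$ is a given CNF formula. A QEP-solver
has two jobs. It has to find the clauses of $F^*$, and it has to establish that
no clause is missing. Goldberg and Manolios~\cite{gm} observed that the second
job can dominate. A solver that enumerates satisfying assignments may continue
for an exponential time after the answer is in hand.

Their remedy is a termination condition based on boundary points. A boundary
point falsifies only clauses that the solver wants to discard. If every such
point can be repaired by changing quantified variables, those clauses may go.
Facts of this kind are recorded in dependency sequents (D-sequents) and combined
by resolution. On a conjunction of independent subformulas, this can be
exponentially better than enumeration. Among the directions proposed
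in~\cite{gm} are better branching heuristics and reuse of D-sequents. One could
also allow stronger lemmas, or repair many variables at once.

This paper shows how far such improvements can go. We grant all of them in one
model, called a \emph{repair derivation}. Its lines are arbitrary CNF formulas,
the first being $F$ and the last $F^*$. A line is justified by listing, for each
assignment $a$ to the quantified variables, some repairs. A repair replaces $a$
with another assignment and points to an earlier line. Whenever the new line is
true, one of the listed repairs has to make its earlier line true. Checking this
costs nothing. The length of the longest list is the \emph{fan-in}, and the total
number of lines and clauses is the \emph{size}.

Repairing one variable takes fan-in~2. At the other extreme, with $n=|X|$,
fan-in $2^n$ lets one list all assignments and finish in a single step. This is
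brute force. We prove that, in the worst case, almost nothing short of it works.

Our contribution has three parts. First, for all constants $\eps>0$ and $c$ we
construct formulas with $n^{O(c/\eps)}$ clauses for which $F^*$ is the empty
formula. Every derivation of this fact that has size at most $2^{n^c}$ and at
most $n^c$ auxiliary variables has fan-in above $2^{(1-\eps)n}$
(Proposition~\ref{prop:main}). The bound is unconditional, and the exponent is
optimal up to $\eps$. Some limit on auxiliary variables is necessary, since a
larger polynomial number of them makes our formulas easy. In the language of
quantified Boolean formulas (QBF), we get a $2^{(1-\eps)n}$ lower bound, against
a $2^n\mathrm{poly}(n)$ upper bound, for DNF lines with universal reduction and
arbitrary semantic inferences. Earlier lower bounds with free inferences
restrict the lines or the strategies in ways that are absent here (see
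Section~\ref{sec:background}).

Second, we extend the bound, in a weaker form, to lines of any constant depth
$D$. With at most $n$ auxiliary variables, size $2^{n^{\eps/D}}$ forces fan-in
above $2^{n^{1-\eps}}$ (Proposition~\ref{prop:depth}).

Third, we apply the main bound to the D-sequents of~\cite{gm}, which branch on
$X$ and state redundancy of variables. For $c\ge2$, their calculus must add more
than $2^{n^c/2}$ clauses to our formulas, however many D-sequents it derives or
reuses (Proposition~\ref{prop:dseq}). This covers the solver \DDS{}
of~\cite{gm} once one shortcut in its merging step is removed. We show that the
shortcut is unsound.

Section~\ref{sec:basic} fixes the terminology, and Section~\ref{sec:repair}
introduces repair derivations. The hard formulas are built in
Section~\ref{sec:formulas}. Section~\ref{sec:lower} states the lower bounds, and
Section~\ref{sec:dseq} transfers them to D-sequents. Earlier work is discussed in
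Section~\ref{sec:background} and open questions in
Section~\ref{sec:conclusion}. All proofs are collected in the Appendix.

\section{Basic Definitions}
\label{sec:basic}
\textit{Notation:} Throughout, $X$ is the set of quantified variables of $F$,
$Y$ is the set of free variables, and $n=|X|$. The number of clauses of $G$ is
$|G|$. The empty CNF formula is the constant~1. Logarithms are to base~2. If a
block $V$ of variables holds a number in binary, ``$V\ne v$'' denotes the clause
falsified only when that number is $v$.

The next two definitions follow~\cite{gm}.

\begin{definition}
A \textbf{point} is a complete assignment. For partial assignments, $g\le q$
means that $q$ extends $g$. The formula $G_q$ results from $G$ by making the
assignments of $q$. An $X'$\textbf{-clause} is a clause with a variable of $X'$,
and $\Dis(G,X')$ is $G$ without its $X'$-clauses.
\end{definition}

\begin{definition}
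A point is an $X'$\textbf{-removable boundary point} of $G$ if it satisfies
$\Dis(G,X')$ and no change of the values of $X'$ makes it satisfy $G$.
\end{definition}

This is the form given by Proposition~1 of~\cite{gm}. Thus $G$ has no such point
exactly when every model of $\Dis(G,X')$ can be repaired inside $X'$.

\section{Repair Derivations}
\label{sec:repair}
In this section, we define the model and show which methods it contains.

\begin{definition}
\label{def:repair}
Let $\Xh\supseteq X$ be disjoint from $Y$. The variables of $\Xh\setminus X$ are
called \textbf{auxiliary}. A \textbf{repair derivation} from $F$ of
\textbf{fan-in} at most $B$ is a sequence $G_0=F,G_1,\dots,G_T$ of CNF formulas
over $\Xh\cup Y$, called \textbf{lines}, with the following property. For every
$k\ge1$ and every assignment $a$ to $\Xh$, there is a set $P$ of at most $B$
pairs $(j,a')$, where $j<k$ and $a'$ is an assignment to $\Xh$, such that
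\begin{equation}
\label{eq:rule}
G_k(a,Y)\ \models\ \bigvee_{(j,a')\in P}G_j(a',Y).
\end{equation}
The derivation \textbf{certifies} $F^*(Y)$ if $G_T\equiv F^*$. Its \textbf{size}
is $\sum_k(1+|G_k|)$.
\end{definition}

The set $P$ may depend on $a$ in any way, and it need not be written down. The
lines need not be implied by $F$.

\begin{proposition}
\label{prop:sound}
If a repair derivation certifies $F^*$, then $F^*\models\exists X.F$. Conversely,
if $F^*\models\exists X.F$, then $F,F^*$ is a repair derivation of fan-in at most
$2^n$.
\end{proposition}

So a derivation proves that no clause is missing from $F^*$. The other half of
QEP, that $F$ implies $F^*$, is granted for free.

\begin{example}
\label{ex:delete}
Suppose a procedure alternates between adding arbitrary clauses and deleting
clauses. Suppose that, after each deletion, the old formula can be satisfied from
any model of the new one by changing a fixed set of $k$ quantified variables.
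Then the successive formulas form a derivation of fan-in $2^k$. The case $k=1$
includes the DP procedure~\cite{dp}. It also includes deletion of clauses that
are blocked, or are resolution asymmetric tautologies, on a quantified
variable~\cite{qrat}.
\end{example}

\begin{example}
Suppose a solver finds $a_1,\dots,a_B$ such that the cofactors $F(a_i,Y)$ cover
$F^*$, as in~\cite{cofactor}. Then $F,F^*$ is a derivation of fan-in $B$.
\end{example}

\begin{example}
\label{ex:qbf}
A \emph{semantic refutation} of the QBF $\exists Y\forall X.\neg F$ starts from
the DNF formula $\neg F$ and ends with~0. Each new line is a DNF formula. It
either follows logically from any number of earlier lines, or is obtained from
one of them by substituting constants for some variables of $X$ (universal
reduction). Negating all lines gives a repair derivation of the same size that
certifies~1. Its fan-in is at most the number of lines.
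\end{example}

\section{Description of the Hard Formulas}
\label{sec:formulas}
Our formulas are built from two facts. A row of bits that starts with 0 and ends
with 1 has a \emph{rise}, that is, a 0 followed by a~1. Among many such rows,
many have a rise at the same place. We hide each bit in a gadget.

\begin{definition}
A \textbf{gadget} is a pair of CNF formulas $A_0(Z,U)$, $A_1(Z,U)$. An assignment
$z$ to $Z$ \textbf{displays} $\beta\in\{0,1\}$ if $A_\beta(z,U)$ is satisfiable.
Every $z$ is required to display at least one value.
\end{definition}

\begin{example}
\label{ex:missing}
Let $\ell$ be a power of two. In the \emph{missing-number gadget}, $Z$ is a list
of $\ell-1$ \emph{entries} $Z_e$, each a number in $\{0,\dots,\ell-1\}$ written
in binary. The block $U$ holds a number below $\ell/2$. Formula $A_\beta$ has the
clauses $U\ne u\vee Z_e\ne 2u+\beta$ for all $u$ and $e$. A list displays $\beta$
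iff some number of parity $\beta$ is missing from it. Note that
$|U|=\log\ell-1$.
\end{example}

\begin{example}
\label{ex:parity}
In the \emph{parity gadget}, $|Z|=|U|=m$. Formula $A_\beta$ is the CNF form of
$u_1=z_1$, $u_i=u_{i-1}\oplus z_i$ for $1<i\le m$, and $u_m=\beta$. A string
displays only its parity.
\end{example}

\begin{definition}
\label{def:formula}
Fix a gadget and powers of two $t,H\ge2$, and put $M=tH$. A \textbf{cell} is a
pair $(i,v)$ with \textbf{row} $0\le i<M$ and column $1\le v<H$. Each cell has
its own copy $Y_{i,v}$ of $Z$, and these copies make up $Y$. The set $X$ consists
of a block $V$ of $\log H$ variables and, for $r=1,\dots,t$, a block $I_r$ of
$\log M$ variables and two copies $U^0_r,U^1_r$ of $U$. Formula $F$ has the
clauses
\begin{align*}
&I_r\ne i\ \vee\ I_{r'}\ne i, && r<r',\\
&I_r\ne i\ \vee\ V\ne v\ \vee\ C, && C\in A_0(Y_{i,v},U^0_r),\\
&I_r\ne i\ \vee\ V\ne v-1\ \vee\ C, && C\in A_1(Y_{i,v},U^1_r),
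\end{align*}
for all $r$ and all cells $(i,v)$.
\end{definition}

Imagine a column $0$ filled with zeros and a column $H$ filled with ones. Then
$F$ says that $I_1,\dots,I_t$ are distinct rows, each of which displays 0 in
column $V$ and 1 in column $V+1$. We have
\begin{equation}
\label{eq:n}
n=\log H+t(\log M+2|U|)
\end{equation}
and $|F|\le t^2M+tMH(|A_0|+|A_1|)$.

\begin{proposition}
\label{prop:total}
$\exists X.F\equiv1$. For the two gadgets above, an assignment to $X$ satisfying
$F(X,y)$ can be computed from $y$ in time polynomial in $|F|$.
\end{proposition}

In the terms of~\cite{gm}, all variables of $X$ are redundant from the start. No
resolvent is needed, and the only difficulty is to terminate.

\begin{proposition}
\label{prop:aux}
Let $F$ be any CNF formula. Suppose a circuit with $g$ binary gates computes from
every $y$ an assignment satisfying $F(X,y)$. Then 1 is certified by a derivation
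of fan-in 2 and size $O(|F|+g^2)$ that has $g$ auxiliary variables.
\end{proposition}

\begin{remark}
By Propositions~\ref{prop:total} and~\ref{prop:aux}, our formulas become easy
with $\mathrm{poly}(|F|)$ auxiliary variables. If
$\mathrm{NP}\subseteq\mathrm{P/poly}$, the same is true of every formula with
$\exists X.F\equiv1$. So a superpolynomial lower bound for certifying~1, with no
limit on auxiliary variables, would imply
$\mathrm{NP}\not\subseteq\mathrm{P/poly}$.
\end{remark}

\section{Lower Bounds on Fan-in}
\label{sec:lower}
The argument has two stages. We first restrict the free variables so that every
line depends on the hidden bits through a shallow decision tree. We then show
that such lines cannot accumulate $t$ rises in one column.

\subsection{Projections}
\begin{definition}
A \textbf{projection} chooses for each cell $j$ two assignments $y_j^0,y_j^1$ to
its variables such that $y_j^\beta$ does not display $1-\beta$. For a matrix $b$
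with one bit per cell, $y(b)$ denotes the assignment to $Y$ that puts
$y_j^{b_j}$ in cell $j$. A derivation has \textbf{query depth} at most $d$ under
the projection if, for every line $G$ and every assignment $a$ to $\Xh$, the
function $b\mapsto G(a,y(b))$ has a decision tree of depth at most $d$.
\end{definition}

\begin{proposition}
\label{prop:adversary}
Let $F$ be as in Definition~\ref{def:formula}. Suppose a derivation certifying 1
has query depth at most $d$ under some projection, where $1\le d\le H/2$. Then
its fan-in is at least $(H/2)^{t-1}/d^{\,t}$.
\end{proposition}

The syntactic form of the lines plays no role in this proposition. Informally, an
adversary remembers the rises of at most $d$ rows. At each step it places the
rises of all other rows at random, avoiding the places it remembers. Earlier
progress is thereby wasted, so a single repair must hit $t$ equal rises at once.

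\subsection{Lines in CNF}
By~\eqref{eq:n}, the bound of Proposition~\ref{prop:adversary} is close to $2^n$
when $\log d$, $\log t$ and $|U|$ are all small compared with $\log H$. So we
need a gadget with \emph{logarithmic} witnesses that still simplifies CNF
formulas of exponential size. Parity has witnesses that are far too long. The
missing-number gadget works because a whole CNF formula can verify that a number
is missing, while a narrow clause cannot tell.

\begin{proposition}
\label{prop:switch}
Let $F$ use the missing-number gadget and have $R\ge64$ cells. Put
$K=2\lceil\log R\rceil$. Let $s\ge2$ be an integer with $\ell\ge256sK^2$. Then
every derivation of size at most $2^s$ with $|\Xh|\le s$ has query depth at most
$4s$ under some projection.
\end{proposition}

Together, the two propositions give our main result.

\begin{proposition}
\label{prop:main}
Fix $0<\eps<1$ and an integer $c\ge1$. For infinitely many $n$, there is a CNF
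formula $F(X,Y)$ with $|X|=n$, constructible in time $n^{O(c/\eps)}$ and with
clauses of length $O(\log n)$, such that
\begin{enumerate}
\item $\exists X.F\equiv1$;
\item every repair derivation certifying 1 that has size at most $2^{n^c}$ and at
most $n^c$ auxiliary variables has fan-in greater than $2^{(1-\eps)n}$.
\end{enumerate}
\end{proposition}

\begin{corollary}
\label{cor:main}
For the formulas of Proposition~\ref{prop:main}:
\begin{enumerate}
\item A procedure of Example~\ref{ex:delete} with $k\le(1-\eps)n$ and at most
$n^c$ auxiliary variables can reach the empty formula only through formulas of
total size greater than $2^{n^c}$.
\item The least size of a semantic refutation of $\exists Y\forall X.\neg F$ lies
between $2^{(1-\eps)n}$ and $(2^n+2)(|F|+1)$.
\end{enumerate}
\end{corollary}

The threshold is abrupt. Fan-in $2^n$ gives size $|F|+2$, while fan-in
$2^{(1-\eps)n}$ gives a size that exceeds even the cost of writing out all $2^n$
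cofactors of $F$ (take $c\ge2$).

\subsection{Lines of Constant Depth}
Now let the lines be AND/OR formulas of depth at most $D$ over literals, with any
number of inputs per gate. Size then counts all gates and leaves. The rest of
Definition~\ref{def:repair} is unchanged.

\begin{proposition}
\label{prop:depth}
Fix $0<\eps<1$. There is a polynomial-time constructible family of CNF formulas
with $\exists X.F\equiv1$ such that the following holds for every fixed $D\ge2$
and all large $n=|X|$. Every derivation certifying 1 with lines of depth at most
$D$, size at most $2^{n^{\eps/D}}$ and at most $n$ auxiliary variables has fan-in
greater than $2^{n^{1-\eps}}$.
\end{proposition}

With $\eps=1/2$, semantic refutations whose lines have depth $D$ need size
greater than $2^{n^{1/(2D)}}$. This holds on a QBF with only two quantifier
blocks, with universal variables reduced in any order.

\section{Dependency Sequents}
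\label{sec:dseq}
\subsection{The Calculus}
We write $\sq{q}{S}$ for a D-sequent $(F,X_1,q)\rightarrow X_2$ with
$S=X_1\cup X_2$. Lemmas~6 and~7 of~\cite{gm} pass between these two forms. Here
$q$ is a partial assignment to $X$ and $S\subseteq X\setminus\Vars(q)$. Let $F'$
be the current formula, initially $F$. The \emph{D-sequent calculus} has the
following rules.
\begin{enumerate}
\item[R1.] Derive $\sq{q}{\emptyset}$. If $q$ falsifies a clause of $F'$, derive
any $\sq{q}{S}$.
\item[R2.] From $\sq{q}{S}$ derive $\sq{q'}{S'}$ where $q\le q'$ and
$S'\subseteq S$.
\item[R3.] From $\sq{q_1}{S_1}$ and $\sq{q_2}{S_2}$, where $q_1,q_2$ disagree on
exactly one variable $x$, derive $\sq{q}{S_1\cap S_2}$. Here $q$ is
$q_1\cup q_2$ without the assignments to $x$.
\item[R4.] From $\sq{q}{S}$ derive $\sq{q}{S\cup X'}$ if $\Dis(F'_q,S)$ has no
$X'$-removable boundary point.
\item[R5.] Add to $F'$ any clause over $X\cup Y$ implied by $F$.
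\end{enumerate}
A derived D-sequent stays available forever, and side conditions are checked for
free. The goal is $\sq{\emptyset}{X}$. In~\cite{gm}, R4 is used with $|X'|=1$ and
R5 with resolvents.

\begin{proposition}
\label{prop:dseq}
Let $F$ be as in Proposition~\ref{prop:main}, with $c\ge2$ and $n$ large. Every
derivation of $\sq{\emptyset}{X}$ that uses R4 only with $|X'|\le(1-\eps)n$ adds
more than $2^{n^c/2}$ clauses to $F$.
\end{proposition}

The number of D-sequents does not enter this bound. So it also applies to any
compressed way of storing and combining them that can be unfolded into R1--R5,
even if the unfolding is exponential.

\subsection{The Solver \DDS}
The solver of~\cite{gm} uses such a compressed form. It keeps a current
assignment $q$, a set $\Xr$ of unassigned variables, and one active D-sequent
$g_x\rightarrow x$ with $g_x\le q$ for each $x\in\Xr$. Consider the following
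moves, starting from $q=\emptyset$ and $\Xr=\emptyset$.
\begin{enumerate}
\item[M1.] Assign a variable of $X$ outside $\Xr$, or add an implied clause, or
retract or flip assignments and drop the D-sequents that mention them.
\item[M2.] If $g\le q$ falsifies a clause, create $g\rightarrow x$ for the
unassigned variables $x\in X\setminus\Xr$.
\item[M3.] For an unassigned $x\in X\setminus\Xr$, create $g\rightarrow x$ where
$g\le q$ meets two conditions. (i)~Every $\{x\}$-clause of $F'$ that is absent
from $\Dis(F'_q,\Xr)$ is satisfied by $g$ or contains some $x'\in\Xr$ with
$g_{x'}\le g$. (ii)~Suppose a point extending $q$ falsifies an $\{x\}$-clause of
$\Dis(F'_q,\Xr)$ for both values of $x$. Then it falsifies a clause of $F'$ whose
quantified variables all lie in $\Vars(g)$.
\item[M4.] Suppose both branches of $v$ below $q$ have ended with all unassigned
variables of $X$ in $\Xr$. Return to $q$. For each such variable $x$, let $g_x$
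be the union of its assignments $g_x^{\mathrm{left}}$ and $g_x^{\mathrm{right}}$
from the two branches, with $v$ omitted.
\end{enumerate}
The conditions of M3 come from Proposition~8 of~\cite{gm}. They cover monotone
variables, for which (ii) is vacuous.

\begin{proposition}
\label{prop:moves}
If moves M1--M4 reach $q=\emptyset$ and $\Xr=X$, then $\sq{\emptyset}{X}$ is
derivable by R1--R5 with $|X'|=1$ and with the same added clauses. Hence the
bound of Proposition~\ref{prop:dseq} applies to these moves.
\end{proposition}

These moves follow Section~VI of~\cite{gm}, with one change. When
$g_x^{\mathrm{right}}$ does not mention $v$, \DDS{} keeps it alone and forgets
$g_x^{\mathrm{left}}$. We have to exclude this shortcut because it can produce a
wrong answer, contrary to Proposition~9 of~\cite{gm}.

\begin{example}
Let $X=\{u,v,x,z\}$, $Y=\{y\}$, and let $F$ consist of
\begin{align*}
C_1&=x\vee y, & C_2&=\bar x\vee y, & C_3&=z\vee y,\\
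C_4&=\bar z\vee y, & C_5&=z\vee\bar v\vee y, & C_6&=\bar v\vee y,\\
C_7&=u\vee v\vee y, & C_8&=\bar u\vee\bar y.
\end{align*}
Then $\exists X.F\equiv y$. Let the SAT-solver that rules out boundary points use
the first clause in this list that suffices.

Under $u=0,v=0$, branch on $x$ and then on $z$. Clauses $C_1,C_2$ show that $z$
is redundant for both values of $x$. This gives $(v=0)\rightarrow z$, where $v$
appears because it satisfies $C_5$. Then $C_7$ gives $(u=0,v=0)\rightarrow x$.
Under $u=0,v=1$, branch on $z$ and then on $x$. Clauses $C_3,C_4$ give
$\emptyset\rightarrow x$, and $C_6$ gives $(v=1)\rightarrow z$.

Merging yields $\emptyset\rightarrow z$ by resolution and
$\emptyset\rightarrow x$ by the shortcut. Each now rests on the clauses of the
other variable, as in the order conflicts studied in~\cite{learning}. Next, $v$
is made redundant by adding $u\vee y$, and under $u=1$ it is monotone. Only
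$u\vee y$ and $C_8$ remain, so $u$ is redundant too. The output is the empty
formula, which is wrong.
\end{example}

\section{Background}
\label{sec:background}
D-sequents were developed in~\cite{gm,dds}, where they are compared with
enumeration of satisfying assignments. We know of no earlier lower bound for
their calculus. D-sequents for clauses, with order constraints, were introduced
in~\cite{learning}. We do not claim that their composition unfolds into a repair
derivation of the required size, so our bounds do not cover them. Nor do they
cover lines given by BDDs, for which see~\cite{obdd}.

The closest earlier results are QBF lower bounds that survive an NP oracle, a
notion due to Chen~\cite{chen} and to Beyersdorff, Hinde and Pich~\cite{bhp}. A
recent example, for the solver CAQE, is~\cite{caqe}. Two general techniques are
known. The size-cost-capacity theorem~\cite{scc} divides the number of responses
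needed for the formula by the number needed for one line. It gives nothing once
$\neg F$ is itself a line. Strategy extraction~\cite{bbc} handles lines of
constant depth, and even modular gates, which we do not. It reduces universal
variables in a fixed order and uses formulas whose strategies are hard for
constant-depth circuits. In a repair derivation the same variables can be
rewritten over and over, so the extracted strategy has no useful depth bound.

Formulas that need exponentially many cubes or cofactors are easy to
find~\cite{jgm}, but those of~\cite{jgm} fall to blocked clause elimination and
so have short derivations of fan-in~2. Juba and Meel~\cite{jm} give an NP-oracle
synthesis algorithm whose cost is polynomial in the number of cofactors needed.
They also use the pigeonhole principle against resolution-based interpolation.
Conditional time bounds in terms of the number of existential variables appear
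in~\cite{gl}. Lower bounds for redundancy rules without new
variables~\cite{bt,yolcu} concern refutations that do not delete clauses. Our
derivations may delete clauses, but they certify satisfiability, and we obtain no
new bound for propositional refutations. There, semantic systems become trivial
once a line can hold the input formula~\cite{degr}.

Our proofs adapt known ideas. Proposition~\ref{prop:switch} is a switching lemma
in the sense of H{\aa}stad~\cite{hastad}. It uses Razborov's encoding
argument~\cite{razborov}, partial matchings as in Beame's
exposition~\cite{beame}, and projections in the spirit of~\cite{rst}. An
adversary against a prover with bounded memory is standard for
resolution~\cite{pudlak}. Finding $t$ pigeons in one hole is studied as a search
problem in~\cite{jlrx}, and finding a missing number in~\cite{kkmp}. What is new
is the use of a missing number as a gadget with logarithmic witnesses, and an
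adversary that withstands almost $2^n$ alternatives per step.

\section{Conclusion}
\label{sec:conclusion}
Reasoning about boundary points can be exponentially better than enumeration on
structured formulas. We have shown that, with CNF lemmas of total size $2^{n^c}$
and $n^c$ auxiliary variables, it cannot improve the exponent of brute force in
the worst case. This is so even when the answer is trivial and witnesses can be
found in polynomial time. On our formulas, branching heuristics and reuse of
lines do not help, while enough new variables do.

Three questions remain: a) whether fan-in $2^{(1-\eps)n}$ can be forced for lines
of every constant depth; b) what the right exponent is for clauses of constant
length; c) whether similar bounds hold for D-sequents with order constraints.

\appendix

\section*{Proofs of Section~\ref{sec:repair}}
\begin{pf}{Proof of Proposition~\ref{prop:sound}}
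By~\eqref{eq:rule} and induction on $k$, if $G_k(a,y)=1$ then $F(X,y)$ is
satisfiable. For the converse, let $P$ consist of the pairs $(0,a')$ for all
assignments $a'$ to $X$.
\end{pf}

\section*{Proofs of Section~\ref{sec:formulas}}
\begin{pf}{Proof of Proposition~\ref{prop:total}}
Given $y$, choose for each cell a displayed bit $b_{i,v}$ and a witness for it.
Put $b_{i,0}=0$ and $b_{i,H}=1$. Each row $i$ has some $v\in\{0,\dots,H-1\}$ with
$b_{i,v}=0$ and $b_{i,v+1}=1$. There are $tH$ rows, so $t$ of them share a value
$v$. Assign this value to $V$, these rows to $I_1,\dots,I_t$, and the
corresponding witnesses to $U_r^0,U_r^1$. This satisfies $F$. For both gadgets,
all these steps take polynomial time.
\end{pf}

\begin{pf}{Proof of Proposition~\ref{prop:aux}}
Use one auxiliary variable per gate, in topological order. We may assume that all
outputs are gates. Let $E_j$ be the $O(j)$ clauses defining the first $j$ gates.
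Take the lines $F,E_g,E_{g-1},\dots,E_0$. A model of $E_g$ becomes a model of $F$
when the values of the output gates are copied into $X$. This is a single repair
that depends only on $a$. A model of $E_{j-1}$ becomes a model of $E_j$ for one
of the two values of gate $j$. Finally, $E_0$ is empty.
\end{pf}

\section*{Proofs of Section~\ref{sec:lower}}
\subsection*{The Adversary}
\begin{pf}{Proof of Proposition~\ref{prop:adversary}}
Suppose the fan-in is $B<(H/2)^{t-1}/d^{\,t}$. For a map $h$ from rows to
$\{0,\dots,H-1\}$, define a matrix by $b^h_{i,v}=1$ iff $v>h(i)$. Write
$y^h=y(b^h)$. A query to a bit of row $i$ is answered by $h(i)$.

Call a partial map $\alpha$ from rows to $\{0,\dots,H-1\}$ \emph{safe} if it is
defined on at most $d$ rows and takes no value $t$ or more times. Say that
$\alpha$ \emph{forces} $(k,a)$ if $G_k(a,y^h)=1$ for every total $h$ extending
$\alpha$. We prove by induction on $k$ that no safe map forces any pair $(k,a)$.
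This is a contradiction, since the empty map is safe and $G_T\equiv1$.

\emph{Base.} Let $\alpha$ be safe, and let $v$ be the value of $V$ in $a$. Extend
$\alpha$ to $h$ by giving all other rows a value different from $v$. Suppose
$F(a,y^h)=1$, and let $i$ be one of the $t$ distinct rows named by $a$. If
$v\ge1$, cell $(i,v)$ displays 0, so $b^h_{i,v}=0$ and $h(i)\ge v$. If
$v\le H-2$, cell $(i,v+1)$ displays 1, so $h(i)\le v$. In the extreme cases these
inequalities hold trivially. Hence $h$ takes the value $v$ at least $t$ times,
contrary to the choice of $h$.

\emph{Step.} Suppose a safe $\alpha$ forces $(k,a)$ with $k\ge1$, and let $P$ be
as in~\eqref{eq:rule}. Let $W$ be the set of values not taken by $\alpha$. Then
$|W|\ge H-d\ge H/2$. Extend $\alpha$ to a random $h$ by giving each other row an
independent uniform value in $W$.

For $\pi=(j,a')\in P$, run on $b^h$ a decision tree of depth at most $d$ for
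$G_j(a',y(\cdot))$. Let $\alpha_\pi$ be the restriction of $h$ to the rows it
queries. There are at most $d$ of them. The rows in the domain of $\alpha$ have
values outside $W$, each taken fewer than $t$ times. So $\alpha_\pi$ is unsafe
only if $t$ of the other queried rows get the same value. Listed in the order of
first query, the values of these rows are independent and uniform in $W$.
Therefore
\[
\Pr[\alpha_\pi\text{ is unsafe}]\le\binom dt|W|^{-(t-1)}
\le\frac{d^{\,t}}{(H/2)^{t-1}} .
\]
By the union bound, there is an $h$ for which all $\alpha_\pi$ are safe. Since
$h$ extends $\alpha$, we have $G_k(a,y^h)=1$. By~\eqref{eq:rule}, the tree of
some $\pi\in P$ accepts $b^h$. Every extension of $\alpha_\pi$ follows the same
path in that tree. So the safe map $\alpha_\pi$ forces $\pi$, contrary to the
induction hypothesis.
\end{pf}

\subsection*{The Missing-Number Gadget}
We use the notation of Proposition~\ref{prop:switch} and put $w=d=4s$. Then
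$\ell\ge64wK^2$, and in particular $w,K\le\ell/64$.

A \emph{partial list} fills some of the $\ell-1$ entries with distinct numbers
and leaves the others \emph{blank}. A \emph{completion} fills the blanks, keeping
all numbers distinct. A partial list with $k$ blanks misses $k+1$ numbers, and
there are
\[
\nu_k=\binom{\ell-1}{k}\frac{\ell!}{(k+1)!}
\]
such lists. Let $\mu$ be the following distribution. Choose $k\in\{0,\dots,K\}$
with probability $2^k/(2^{K+1}-1)$, and then choose a partial list with $k$
blanks uniformly. Suppose $\lambda$ has $k$ blanks, $1\le k\le K$, and the
partial list $\lambda'$ fills one of them. Then
\begin{equation}
\label{eq:ratio}
\frac{\mu(\lambda)}{\mu(\lambda')}=\frac{2\nu_{k-1}}{\nu_k}
=\frac{2k(k+1)}{\ell-k}\le\frac{8K^2}{\ell}.
\end{equation}

Call $\lambda$ \emph{two-sided} if it misses both an even and an odd number. In
that case choose, by a fixed rule, completions $\lambda^0$ and $\lambda^1$ such
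that the only number missing from $\lambda^\beta$ has parity $\beta$.

Draw $\rho=(\rho_j)$ by choosing $\rho_j$ from $\mu$ independently for each cell
$j$. Call $\rho$ \emph{good} if every $\rho_j$ is two-sided. A good $\rho$
defines the projection $y_j^\beta=\rho_j^\beta$. We say that a clause
\emph{reads} an entry if it contains one of the variables of that entry.

\begin{lemma}
\label{lem:good}
$\rho$ is good with probability at least $3/4$.
\end{lemma}
\begin{pf}{Proof}
Given $k$, the missing numbers form a uniform set of size $k+1$. They all have
the same parity with probability at most $2^{-k}$. So a partial list fails to be
two-sided with probability at most $(K+1)/(2^{K+1}-1)\le(K+1)/R^2$. The union
bound over cells gives $(K+1)/R$, which is at most $1/4$ for $R\ge64$.
\end{pf}

\begin{lemma}
\label{lem:wide}
Let a clause read more than $w$ entries. The probability that the filled entries
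of $\rho$ do not satisfy it is at most $(2/3)^w$.
\end{lemma}
\begin{pf}{Proof}
Choose $w$ entries read by the clause, and one literal of the clause in each.
Condition on the number of blanks in every cell, and expose the chosen entries
one at a time. Whatever has been seen, the next entry is blank with probability
at most $K/(\ell-w)$. If it is not blank, it is uniform over at least $\ell-w$
numbers, of which at most $\ell/2$ falsify the chosen literal. So the entry fails
to satisfy the literal with probability at most
$(K+\ell/2)/(\ell-w)\le33/63<2/3$.
\end{pf}

\begin{lemma}
\label{lem:narrow}
Let $G(Y)$ be a CNF formula in which every clause reads at most $w$ entries. The
probability that $\rho$ is good and $b\mapsto G(y(b))$ has no decision tree of
depth less than $d$ is at most $2^{-d}$.
\end{lemma}
\begin{pf}{Proof}
Order the clauses and the cells. Let $\tau$ be a tuple of partial lists, one per
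cell. Call a clause \emph{open under} $\tau$ if some completion of $\tau$
falsifies it. Equivalently, each $\tau_j$ has a completion that falsifies all
literals of the clause in cell $j$.

\emph{A decision tree.} Let $\rho$ be good. Start with $\tau=\rho$ and work in
stages. If no clause is open under $\tau$, output~1. Otherwise, let $C$ be the
first open clause. If $C$ reads no blank of $\tau$, output~0. Otherwise, query
$b_j$, in order, for every cell $j$ in which $C$ reads a blank. Replace these
$\tau_j$ by $\rho_j^{b_j}$ and start the next stage. At all times $y(b)$ is a
completion of $\tau$, so the output is correct. No cell is queried twice.

\emph{Encoding.} Suppose the tree has a path with at least $d$ queries. Take the
first such path and cut it after $d$ queries. Let $C_1,\dots,C_f$ be the clauses
of its stages, and let $J_1,\dots,J_f$ be the sets of cells queried in them. Only
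$J_f$ may have been cut short.

For $j\in J_r$, choose a blank $e_j$ of $\rho_j$ read by $C_r$. Also choose a
completion of $\rho_j$ that falsifies all literals of $C_r$ in cell $j$. Let
$\sigma_j$ be $\rho_j$ with the single entry $e_j$ filled as in this completion.
For all other cells, put $\sigma_j=\rho_j$.

The code of $\rho$ consists of $\sigma$ and an advice string. For each of the $d$
queries, the advice gives the position of $e_j$ among the entries read by $C_r$,
the answer $b_j$, and a bit that marks the end of a stage. There are at most
$(4w)^d$ advice strings.

\emph{Decoding.} Suppose $\rho_j$ and $b_j$ have been recovered for all
$j\in J_1\cup\dots\cup J_{r-1}$. Let $\tau'$ have $\rho_j^{b_j}$ in these cells
and $\sigma_j$ elsewhere. Let $\tau$ be the state of the tree at the start of
stage $r$. We claim that $C_r$ is the first clause open under $\tau'$.

Since $\tau'$ extends $\tau$, no earlier clause is open. To see that $C_r$ is
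open, check each cell. For $j\in J_r$, the completion chosen above is a
completion of $\sigma_j$. For $j$ in a later set $J_{r'}$, the set $J_r$ was not
cut short, so $C_r$ reads no blank of $\rho_j$ and filling $e_j$ makes no
difference. In all remaining cells, $\tau'_j=\tau_j$.

So the decoder finds $C_r$. The advice then identifies the entries $e_j$ for
$j\in J_r$, and hence the set $J_r$. Erasing these entries recovers the $\rho_j$,
and the advice supplies the $b_j$. Thus the code determines $\rho$.

\emph{Counting.} The tuples $\rho$ and $\sigma$ differ in exactly $d$ cells, by
one entry in each. By~\eqref{eq:ratio}, the probability of $\rho$ is at most
$(8K^2/\ell)^d$ times that of $\sigma$. For a fixed advice string, distinct
$\rho$ give distinct $\sigma$, whose probabilities sum to at most~1. Hence the
probability in question is at most $(32wK^2/\ell)^d\le2^{-d}$.
\end{pf}

\begin{pf}{Proof of Proposition~\ref{prop:switch}}
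Call a clause of the derivation \emph{wide} if it reads more than $w$ entries. By
Lemma~\ref{lem:wide}, the filled entries of $\rho$ satisfy all wide clauses,
except with probability $2^s(2/3)^{4s}\le2^{-s}\le1/4$.

For each line and each assignment $a$ to $\Xh$, drop the wide clauses and
substitute $a$. This gives at most $2^{2s}$ formulas, none depending on $\rho$.
Apply Lemma~\ref{lem:narrow} to each. The total failure probability is at most
$2^{2s-4s}\le1/16$.

Together with Lemma~\ref{lem:good}, this shows that some good $\rho$ avoids all
failures. Under its projection, the wide clauses are identically true, and the
rest of each line has a decision tree of depth at most $4s$ for every $a$.
\end{pf}

\subsection*{Choice of Parameters}
\begin{pf}{Proof of Proposition~\ref{prop:main}}
Put $\kappa=\lceil(3c+8)/\eps\rceil$. For a large power of two $t$, take the
formula of Definition~\ref{def:formula} with the missing-number gadget, where
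\[
H=t^\kappa,\qquad \ell=t^{c+2},\qquad s=t^{c+1}.
\]
By~\eqref{eq:n}, $n=\kappa\log t+t\big((\kappa+2c+5)\log t-2\big)$. So
\[
t\le n\le(\kappa+2c+6)\,t\log t .
\]
The formula has $t^{O(\kappa)}$ clauses of length $O(\kappa\log t)$, and
$\exists X.F\equiv1$ by Proposition~\ref{prop:total}.

For large $t$, we have $n+n^c\le s$. Also $K=O(\kappa\log t)$, so
$\ell=ts\ge256sK^2$. By Proposition~\ref{prop:switch}, a derivation within the
stated limits has query depth at most $d=4s$ under some projection. Since
$d\le H/2$, Proposition~\ref{prop:adversary} bounds its fan-in $B$:
\begin{align*}
\log B&\ge(t-1)(\kappa\log t-1)-t\big((c+1)\log t+2\big)\\
&\ge(\kappa-c-2)\,t\log t
\end{align*}
for large $t$. Therefore
\[
\frac{\log B}{n}\ge1-\frac{3c+8}{\kappa+2c+6}>1-\eps .
\]
\end{pf}

\begin{pf}{Proof of Corollary~\ref{cor:main}}
Item~1 follows from Example~\ref{ex:delete}. For item~2, use
Example~\ref{ex:qbf}. Either the size exceeds $2^{n^c}$, or the fan-in, and hence
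the number of lines, exceeds $2^{(1-\eps)n}$. For the upper bound, derive all
$2^n$ formulas $\neg F(a,Y)$ by universal reduction and infer 0 from them.
\end{pf}

For constant depth, we use Theorem~1.1 of Harsha, Molli and Shankar~\cite{hms} in
the following form. Let a random restriction leave each variable free with
probability $p$ and otherwise set it to a uniform bit, independently. For each
$D\ge2$ there is a constant $c_D$ with this property. If an AND/OR formula has
depth at most $D$ and size at most $L$, then for every $d\ge1$ its restriction
requires decision tree depth at least $d$ with probability at most
$\big(c_D\,p\,(1+\log L)^{D-1}\big)^d$.

\begin{pf}{Proof of Proposition~\ref{prop:depth}}
Let $t$ be a large power of two. Use the parity gadget with
$m=\lceil t^{\eps/(1-\eps)}\rceil$, and let $H$ be the least power of two that is
at least $(tm)^2$. By~\eqref{eq:n}, $2tm\le n\le3tm$. Hence $m=\Theta(n^\eps)$,
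$t=\Theta(n^{1-\eps})$, and $F$ has size polynomial in $n$.

Apply a random restriction to $Y$ with $p=(\log n)^2/m$. A given cell keeps no
free variable with probability at most $e^{-(\log n)^2}$. So with probability
$1-o(1)$ every cell keeps one.

For $L=2^{n^{\eps/D}}$ we have
\[
c_D\,p\,(1+\log L)^{D-1}=O(n^{-\eps/D}\log^2n),
\]
which is at most $1/2$ for large $n$. Put $d=4n$. There are at most $2^n$ lines
and $2^{2n}$ assignments to $\Xh$. So, except with probability $2^{-n}$, all
restricted formulas $G_k(a,Y)$ have decision trees of depth at most $d$.

Fix a restriction with both properties. In each cell, set all free variables but
one to~0. The two values of the remaining variable give strings of opposite
parities, and hence a projection of query depth at most $d$. Since
$d\le12\sqrt H\le H/2$, Proposition~\ref{prop:adversary} gives fan-in at least
\[
\frac2H\Big(\frac{\sqrt H}{24}\Big)^t=2^{\Omega(t\log t)}>2^{n^{1-\eps}} .
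\]
\end{pf}

\section*{Proofs of Section~\ref{sec:dseq}}
\begin{pf}{Proof of Proposition~\ref{prop:dseq}}
Suppose $N$ clauses are added. Keep only the first derivation of each pair
$\sq{q}{S}$. There are at most $4^n$ pairs. Translate $\sq{q}{S}$ into the line
\[
q\wedge\Dis(F',S),
\]
where $q$ is written as unit clauses and $F'$ is the formula at the time of that
derivation. Since $F'$ only grows, this line is implied by the same expression at
any later time. So we may check each rule as if its premises referred to the
current $F'$.

The line derived by R1 implies $F$ or is unsatisfiable. The line derived by R2
implies its premise. The line derived by R3 implies one of its two premises,
according to the value of $x$.

For R4, take a point that extends $q$ and satisfies $\Dis(F',S\cup X')$. It is
not an $X'$-removable boundary point of $\Dis(F'_q,S)$. So one of the $2^{|X'|}$
ways of reassigning $X'$ makes it satisfy the line of the premise.

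The line of $\sq{\emptyset}{X}$ consists of clauses over $Y$ implied by $F$. They
are tautologies, because $\exists X.F\equiv1$. We have obtained a repair
derivation that certifies 1, has no auxiliary variables, and has fan-in at most
$2^{(1-\eps)n}$. By Proposition~\ref{prop:main},
\[
(4^n+1)(|F|+N+n+1)>2^{n^c}.
\]
For $c\ge2$ and large $n$, this gives $N>2^{n^c/2}$.
\end{pf}

\begin{pf}{Proof of Proposition~\ref{prop:moves}}
For $h\le q$, let $S(h)=\{x\in\Xr: g_x\le h\}$. We show that after every move
$\sq{h}{S(h)}$ is derivable for all $h\le q$. Initially this holds by R1, and at
the end it gives $\sq{\emptyset}{X}$.

\emph{M1.} Adding a clause is R5. In the other cases, let $h'$ be the part of $h$
that was already in the old $q$. The new set $S(h)$ is contained in the old set
$S(h')$, so R2 applies.

\emph{M2.} If $g\le h$, use R1. Otherwise $S(h)$ does not change.

\emph{M3.} Again only the case $g\le h$ matters. Let $S$ be the old set $S(h)$.
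By R4, it suffices to show that $\Dis(F'_h,S)$ has no $\{x\}$-removable boundary
point. Suppose $p\ge h$ is one. Then $p$ falsifies an $\{x\}$-clause of
$\Dis(F'_h,S)$ for both values of $x$.

The two clauses of $F'$ involved are not satisfied by $g$ and contain no $x'$
with $g_{x'}\le g$. By (i), both survive in $\Dis(F'_q,\Xr)$. In particular, $q$
satisfies neither. Let $p_1$ be $p$ overwritten by $q$. Then $p_1$ also falsifies
one of the two clauses for each value of $x$.

By (ii), $p_1$ falsifies a clause $C$ whose quantified variables lie in
$\Vars(g)$. The points $p$ and $p_1$ agree on $Y\cup\Vars(g)$, so $p$ falsifies
$C$ too. But $C$ has no variable of $S\cup\{x\}$. This contradicts the choice of
$p$.

\emph{M4.} Let $h_1,h_2$ extend $h$ by the values of $v$ in the left and right
branch. If $x\in S(h)$ after the merge, then $g_x^{\mathrm{left}}\le h_1$ and
$g_x^{\mathrm{right}}\le h_2$. So $S(h)$ is contained in the set $S(h_1)$ at the
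end of the left branch and in the set $S(h_2)$ at the end of the right branch.
Apply R3 and then R2.
\end{pf}

\end{document}
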